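\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\proj}{\mathbf{proj}_{\Theta}}

\begin{document}
\title{A Short Convergence Proof for Model-Free\\ Learning of Two-Stage Beamformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-order Stochastic Gradient Ascent (ZoSGA), due to Hashmi, Pougkakiotis and Kalogerias, tunes passive Intelligent Reflecting Surfaces (IRSs) without a channel model. Its existing analysis first differentiates an expected optimal value, using four theorems from variational analysis and stochastic programming. We prove the convergence theorem without differentiating any optimal value. One comparison between chords of a concave function of one variable replaces those four theorems, together with the strong convexity step of the usual Moreau envelope argument. The proof uses only calculus and elementary convexity, allows all the original step sizes and envelope parameters, and gives equal or smaller constants. We spell out two domain conditions that the original proof uses implicitly, and show that the theorem fails without either one. Lastly, we show that the iteration count for $S$ tunable parameters and accuracy $\epsilon$ is $\mathcal{O}(S\epsilon^{-4})$, and that the previously announced order $\mathcal{O}(\sqrt{S}\epsilon^{-4})$ cannot hold.
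\end{abstract}

\section{Introduction}

An IRS changes a wireless channel through a large number of tunable reflecting elements. If the surface is passive, the effect of a configuration can only be measured at the terminals. The configuration is also meant to be kept for a long time, whereas transmit precoders are recomputed for every channel realization. Network design is then a two-stage stochastic program in which the channel is a black box.

The ZoSGA algorithm \cite{HPK} addresses this program by probing the channel in random directions and taking projected ascent steps. Its main guarantee, \cite[Theorem 7]{HPK}, bounds the mean squared gradient of a Moreau envelope at the returned point. This paper gives a short proof of that bound.

\textit{\textbf{Prior Art on the Analysis of ZoSGA:}} The proof in \cite{HPK} goes through five lemmas, an intermediate theorem and an appendix on Wirtinger calculus. The second-stage value is first shown to be weakly convex, through the theory of lower-$C^2$ functions \cite{Rock}. Since it is also assumed weakly concave, a result of Vial \cite{Vial} makes it differentiable. Danskin's theorem \cite{Danskin} identifies its gradient, and \cite[Theorem 7.44]{SDR} exchanges gradient and expectation. The smoothing error is then estimated coordinate by coordinate. The conclusion follows by the method of Davis and Drusvyatskiy \cite{DD}, which combines a subgradient inequality with strong convexity of the proximal subproblem.

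We know of no other proof. The conference papers \cite{HPKconf,HPKinexact} omit theirs, and the extension to inexact precoding \cite{PHK} imports the differentiability theorem from \cite{HPK}. The later work \cite{PK} studies a method driven by inexact objective values, under a different notion of stationarity.

Several ideas used below are borrowed. Touching a concave value function from below by freezing an optimal decision is the device of Benveniste and Scheinkman \cite{BS}; Milgrom and Segal \cite{MS} give an elementary treatment. The Moreau envelope potential and the final telescoping are those of \cite{DD}. The Gaussian estimates for a scalar function are standard in zeroth-order optimization \cite{NS,BCCS}.

\textit{\textbf{Contributions:}} The convergence argument needs only one inequality, in the direction from the current iterate to its proximal point. We prove it directly on the line through these two points (Lemma~\ref{lem:chord}). Optimality of the precoder bounds a chord slope at one end, optimality of the proximal point bounds a mean chord slope at the other, and concavity compares the two. This replaces the appeals to \cite{Rock,Vial,Danskin,SDR}, as well as the subgradient and strong convexity steps. We also write the search direction in terms of a single real function, which removes the coordinatewise estimates (Lemma~\ref{lem:probe}). Expanding one square then gives the theorem (Section~\ref{sec:conv}).

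These two lemmas and Theorem~\ref{thm:main} are the whole argument, apart from the classical formula for the gradient of a Moreau envelope, which we prove in Appendix~A. Section~\ref{sec:case} and Appendix~B examine the hypotheses and the dependence on $S$. The proof does not use them.

\paragraph*{Notation} Vector norms are Euclidean and matrix norms are induced. A function $h$ is $\rho$-weakly concave on a convex set if $h-\frac{\rho}{2}\|\cdot\|^2$ is concave there. We write $j$ for the imaginary unit, $\proj$ for the projection onto $\Theta$, and $\Delta_\Theta$ for the diameter of $\Theta$.

\section{Problem Formulation and Preliminary Results}

\subsection{Problem Formulation}

Let $\Theta\subset\R^S$ be the set of feasible IRS parameters and $\mathcal{W}\subset\mathbb{C}^{M_U}$ the set of feasible precoders. A parameter $\bt$ and a random state $\omega$ determine an effective channel $\bH(\bt,\omega)\in\mathbb{C}^{M_U}$. Given a utility $F\colon\mathbb{C}^{M_U}\times\mathbb{C}^{M_U}\to\R$, the second-stage value is
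\[
v(\bt,\omega)\triangleq\max_{\bW\in\mathcal{W}}F(\bW,\bH(\bt,\omega)),
\]
and the design problem is
\begin{equation}\tag{2SP}
\boxed{\ \max_{\bt\in\Theta}\ f(\bt)\triangleq\E\{v(\bt,\omega)\}.\ }
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{ass}
The problem data satisfy the following.

\noindent\textbf{(A1)} $F$ is continuously differentiable in the real sense.

\noindent\textbf{(A2)} $\mathcal{W}$ and $\Theta$ are nonempty and compact, and $\Theta$ is convex.

\noindent\textbf{(A3)} $\bH$ is measurable. For a.e.\ $\omega$, the map $\bH(\cdot,\omega)$ is bounded by $B_H$ on $\Theta$. On $\R^S$, it is $L_{H,0}$-Lipschitz and has an $L_{H,1}$-Lipschitz Jacobian $\bJ(\cdot,\omega)$.

\noindent\textbf{(A4)} For some integrable $\widetilde\rho\ge0$ and a.e.\ $\omega$, the function $v=v(\cdot,\omega)$ is $\widetilde\rho(\omega)$-weakly concave on $\Theta$. At relative boundary points $\bt$ of $\Theta$, this is understood to include
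\begin{equation}\label{eq:mid}
v(\bt+r\bd)-v(\bt)\le v(\bt)-v(\bt-r\bd)+o(r)
\end{equation}
as $r\downarrow0$, whenever $\bt+\bd\in\Theta$.

\noindent\textbf{(A5)} Independent copies of $\omega$ can be sampled, and a measurable oracle returns a maximizer $\bW^*(\bt,\omega)$ of $F(\cdot,\bH(\bt,\omega))$ over $\mathcal{W}$.
\end{assumption}

In the relative interior of $\Theta$, inequality \eqref{eq:mid} is just the midpoint inequality for a weakly concave function, with remainder $\widetilde\rho(\omega)r^2\|\bd\|^2$. It therefore holds at every $\bt\in\Theta$. Throughout, $\rho>0$ is any number with $\rho\ge\E\{\widetilde\rho(\omega)\}$.

\begin{remark}\label{rem:ass}
In \cite{HPK}, the Lipschitz bounds and weak concavity are stated ``on $\Theta$'', but the proofs there use more.

First, \cite[Lemmas 5 and 6]{HPK} apply the Lipschitz bounds at Gaussian probes, which range over $\R^S$. We state \textbf{(A3)} accordingly, in line with \cite[Assumption 2]{HPKconf}.

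Second, the proof of \cite[Theorem 4]{HPK} uses differentiability of $v(\cdot,\omega)$ at all points of $\Theta$, including the boundary. This implies \eqref{eq:mid}. By the midpoint inequality, so does weak concavity on a neighborhood of $\Theta$, with any modulus, which is the setting of \cite[Lemma 2]{HPKconf}.

Thus neither clarification excludes a problem to which the original proof applies. Section~\ref{sec:case} shows that the theorem is false if either is omitted. In other respects Assumption~\ref{ass} is weaker than the original: it needs no second derivatives and no integrable weak convexity modulus $\widehat\rho$. The value $\rho=\max\{\E\{\widetilde\rho\},\E\{\widehat\rho\}\}$ used in \cite{HPK} is one admissible choice.
\end{remark}

\subsection{A Technical Result}

Fix $\bt\in\Theta$ and $\omega$, and freeze the precoder $\bW^*=\bW^*(\bt,\omega)$. Suppressing $\omega$, put $G(\by)\triangleq F(\bW^*,\bH(\by))$. By the definition of $v$,
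\begin{equation}\label{eq:touch}
G\le v\ \text{ on }\R^S,\qquad G(\bt)=v(\bt).
\end{equation}
Let $\bc$ be the Wirtinger cogradient, that is, the row vector
\[
\bc\triangleq\frac12\Big(\frac{\partial}{\partial\Re(\bm{z})}-j\frac{\partial}{\partial\Im(\bm{z})}\Big)F(\bW^*,\bm{z})\Big|_{\bm{z}=\bH(\bt)}.
\]
The real differential of $F(\bW^*,\cdot)$ at $\bH(\bt)$ is then $\bm{h}\mapsto2\Re(\bc\bm{h})$, so the ordinary chain rule gives
\[
\bg\equiv\bg(\bt,\omega)\triangleq\nabla G(\bt)=2\Re\big(\bc\bJ(\bt)\big)^\top.
\]
Both $F$ and its derivative are bounded on the compact set $\mathcal{W}\times\{\|\bm{z}\|\le B_H\}$. Hence $v$, $\bc$ and $\bg$ are bounded uniformly over $\bt\in\Theta$ and a.e.\ $\omega$. Let $B_F$ be any such bound on $\|\bc\|$.

\begin{lemma}\label{lem:chord}
Under Assumption~\ref{ass}, let $\bt\in\Theta$ and $\bar\rho>\rho$, and let $\bt+\bd$ maximize $f(\by)-\frac{\bar\rho}{2}\|\by-\bt\|^2$ over $\by\in\Theta$. Then
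\[
\langle\E\{\bg\},\bd\rangle\ge(\bar\rho-\rho)\|\bd\|^2.
\]
\end{lemma}

\begin{proof}
For a.e.\ $\omega$, the function
\[
q(s)\triangleq v(\bt+s\bd)-\tfrac12\widetilde\rho(\omega)s^2\|\bd\|^2
\]
is concave on $[0,1]$. For $0<r<s<1$, concavity, \eqref{eq:mid} and \eqref{eq:touch} give, in that order,
\begin{align*}
\frac{q(1)-q(s)}{1-s}&\le\frac{q(r)-q(0)}{r}\\
&\le\frac{v(\bt)-v(\bt-r\bd)}{r}+o(1)\\
&\le\frac{G(\bt)-G(\bt-r\bd)}{r}+o(1).
\end{align*}
Letting $r\downarrow0$ yields $q(1)-q(s)\le(1-s)\langle\bg,\bd\rangle$. Now take expectations, and compare the maximizer $\bt+\bd$ with the feasible point $\bt+s\bd$:
\begin{align*}
&(1-s)\langle\E\{\bg\},\bd\rangle\\
&\qquad\ge f(\bt+\bd)-f(\bt+s\bd)-\frac{\rho}{2}(1-s^2)\|\bd\|^2\\
&\qquad\ge\frac{\bar\rho-\rho}{2}(1-s^2)\|\bd\|^2.
\end{align*}
Divide by $1-s$ and let $s\uparrow1$.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{sec:conv}

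\subsection{The Zeroth-order Iteration}

Fix $\mu>0$, and let $\bU\sim\mathcal{N}(\bm{0},\bm{I}_S)$ be independent of $\omega$. With $\bc$ as above, the search direction at $\bt$ is
\begin{equation}\label{eq:D}
\begin{split}
\bD_\mu(\bt,\omega,\bU)&\triangleq a(\bU)\,\bU,\\
a(\bu)&\triangleq\frac1\mu\Re\Big(\bc\big[\bH(\bt+\mu\bu)-\bH(\bt-\mu\bu)\big]\Big).
\end{split}
\end{equation}
This is exactly the direction of \cite{HPK}, whose two terms combine by the identity $\Re(\bc)\Re(\bm{h})+\Re(j\bc)\Im(\bm{h})=\Re(\bc\bm{h})$. The step sizes $\eta_t\ge0$ below are deterministic and not all zero.

\begin{algorithm}[h]
\caption{ZoSGA \cite{HPK}}
\begin{algorithmic}
\State \textbf{Input:} $\bt_0\in\Theta$, $\mu>0$, and step sizes $\eta_0,\dots,\eta_T$.
\For{$t=0,\dots,T$}
\State Draw a fresh pair $(\omega_t,\bU_t)$ and query $\bW^*(\bt_t,\omega_t)$.
\State Form $\bD_t=\bD_\mu(\bt_t,\omega_t,\bU_t)$ from \eqref{eq:D}.
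\State Update $\bt_{t+1}=\proj(\bt_t+\eta_t\bD_t)$.
\EndFor
\State Draw $t^*$ independently, with $\mathbb{P}(t^*=t)=\eta_t/\sum_{i=0}^T\eta_i$.
\State \Return $\bt_{t^*}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{lemma}\label{lem:probe}
Under Assumption~\ref{ass}, for every $\bt\in\Theta$,
\begin{align*}
\E\{\|\bD_\mu\|^2\}&\le4B_F^2L_{H,0}^2(S^2+2S),\\
\|\E\{\bD_\mu\}-\E\{\bg\}\|&\le2\mu B_FL_{H,1}\sqrt{S}.
\end{align*}
\end{lemma}

\begin{proof}
It suffices to prove both bounds with $\omega$ fixed. By \textbf{(A3)}, $|a(\bu)|\le2B_FL_{H,0}\|\bu\|$, so the first follows from $\E\{\|\bU\|^4\}=S^2+2S$. Next,
\[
\nabla a(\bu)=\Re\Big(\bc\big[\bJ(\bt+\mu\bu)+\bJ(\bt-\mu\bu)\big]\Big)^\top,
\]
so $\|\nabla a(\bu)-\bg\|\le2\mu B_FL_{H,1}\|\bu\|$. Integration by parts against the Gaussian density gives $\E\{a(\bU)\bU\}=\E\{\nabla a(\bU)\}$; the boundary terms vanish because $a$ grows at most linearly. The second bound now follows from $\E\{\|\bU\|\}\le\sqrt{S}$.
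\end{proof}

\textit{The Moreau envelope:} Let $\phi$ equal $-f$ on $\Theta$ and $+\infty$ elsewhere. For $\bar\rho>\rho$, set
\begin{equation}\label{eq:env}
\Phi(\bx)\equiv\phi^{1/\bar\rho}(\bx)\triangleq\min_{\by\in\Theta}\Big\{-f(\by)+\frac{\bar\rho}{2}\|\by-\bx\|^2\Big\}.
\end{equation}
It is classical that the minimizer $\hat\bx$ is unique and that
\begin{equation}\label{eq:grad}
\nabla\Phi(\bx)=\bar\rho\,(\bx-\hat\bx);
\end{equation}
see \cite[Lemma 2.2]{DD} or Appendix~A.

\begin{theorem}[{cf.\ \cite[Theorem 7]{HPK}}]\label{thm:main}
Under Assumption~\ref{ass}, define
\[
C_1\triangleq2\Delta_\Theta B_FL_{H,1}\sqrt{S},\quad
C_2\triangleq2B_F^2L_{H,0}^2(S^2+2S).
\]
For every $\bar\rho>\rho$, the output of ZoSGA satisfies
\begin{multline}\label{eq:main}
\E\big\{\|\nabla\phi^{1/\bar\rho}(\bt_{t^*})\|^2\big\}\le\frac{\bar\rho}{\bar\rho-\rho}\Bigg(C_1\bar\rho\mu\\
+\frac{\phi^{1/\bar\rho}(\bt_0)-\min\phi+C_2\bar\rho\sum_{t=0}^T\eta_t^2}{\sum_{t=0}^T\eta_t}\Bigg).
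\end{multline}
In particular, if $\Delta_f\ge\phi^{1/(2\rho)}(\bt_0)-\min\phi$ is positive and every step size equals $\eta=\sqrt{\Delta_f/(2C_2\rho(T+1))}$, then
\begin{equation}\label{eq:rate}
\E\big\{\|\nabla\phi^{1/(2\rho)}(\bt_{t^*})\|^2\big\}\le8\sqrt{\frac{\Delta_f\rho C_2}{2(T+1)}}+4C_1\rho\mu.
\end{equation}
\end{theorem}

\begin{proof}
Put $\bd_t=\hat\bt_t-\bt_t$. As in \cite{DD}, use $\hat\bt_t$ as a competitor in \eqref{eq:env} at $\bx=\bt_{t+1}$. Projection onto $\Theta$ does not increase the distance to $\hat\bt_t\in\Theta$, so
\begin{align*}
\Phi(\bt_{t+1})&\le-f(\hat\bt_t)+\frac{\bar\rho}{2}\|\eta_t\bD_t-\bd_t\|^2\\
&=\Phi(\bt_t)-\bar\rho\eta_t\langle\bD_t,\bd_t\rangle+\frac{\bar\rho}{2}\eta_t^2\|\bD_t\|^2.
\end{align*}
The pair $(\omega_t,\bU_t)$ is independent of $\bt_t$, and $\|\bd_t\|\le\Delta_\Theta$. Lemmas~\ref{lem:chord} and~\ref{lem:probe} therefore give
\begin{align*}
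\E\{\langle\bD_t,\bd_t\rangle\mid\bt_t\}&\ge(\bar\rho-\rho)\|\bd_t\|^2-C_1\mu,\\
\E\{\|\bD_t\|^2\mid\bt_t\}&\le2C_2.
\end{align*}
Since $\bar\rho\|\bd_t\|=\|\nabla\Phi(\bt_t)\|$ by \eqref{eq:grad}, it follows that
\begin{multline*}
\frac{\bar\rho-\rho}{\bar\rho}\,\eta_t\,\E\{\|\nabla\Phi(\bt_t)\|^2\}\\
\le\E\{\Phi(\bt_t)-\Phi(\bt_{t+1})\}+C_1\bar\rho\mu\eta_t+C_2\bar\rho\eta_t^2.
\end{multline*}
Sum over $t$, use $\Phi\ge\min\phi$, and divide by $\sum_t\eta_t$. By the law of $t^*$, this proves \eqref{eq:main}. For $\bar\rho=2\rho$ and the stated step size, the right side of \eqref{eq:main} is at most $4\Delta_f/((T+1)\eta)+4C_1\rho\mu$, which is \eqref{eq:rate}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} implies both bounds of \cite[Theorem 7]{HPK}. The constant $C_2$ and the step size are identical. There, $C_1$ has an additional factor $\sqrt{M}$, which counts channel coordinates, and the last term of \eqref{eq:rate} is $8C_1\rho\mu$. If $L_{H,1}$ is instead taken to be a Lipschitz constant for the gradient of each of $M$ coordinates, then $\bJ$ is $\sqrt{M}L_{H,1}$-Lipschitz and we recover the original $C_1$.
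\end{remark}

\begin{remark}\label{rem:dim}
Hold all problem constants other than $S$ fixed, and take $\mu=\mathcal{O}(\epsilon^2/\sqrt{S})$. Like its counterpart in \cite{HPK}, the bound \eqref{eq:rate} guarantees $\E\{\|\nabla\phi^{1/(2\rho)}(\bt_{t^*})\|\}\le\epsilon$ after $\mathcal{O}(S^2\epsilon^{-4})$ iterations. Appendix~B shows that $S^2+2S$ may be replaced by $S+2\sqrt{S}$ in $C_2$, which gives $\mathcal{O}(S\epsilon^{-4})$. The count $\mathcal{O}(\sqrt{S}\epsilon^{-4})$ in \cite[Remark 3]{HPK} does not follow from the theorem, and the last example below rules it out.
\end{remark}

\section{Case Study: A Bilinear Utility}\label{sec:case}

Three examples support Remarks~\ref{rem:ass} and~\ref{rem:dim}. In each, $M_U=1$, $F(W,z)=\Re(Wz)$, the channel is real and deterministic, and $\bt_0=\bm{0}$. The cogradient is $W/2$, and both $H$ and $v$ are linear on $\Theta$. We may take $B_F=\rho=1/2$ and $\bar\rho=\Delta_f=1$, with $L_{H,0}=1$ and $L_{H,1}=0$ on $\Theta$. With these constants, the right side of \eqref{eq:rate} and its counterpart in \cite{HPK} tend to zero as $T\to\infty$.

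\textit{The boundary condition is needed:} Let $\Theta=[0,1]$, $\mathcal{W}=[-1,1]$ and $H(\theta)=\theta$. Then $v(\theta)=|\theta|$ is concave on $\Theta$, but \eqref{eq:mid} fails at $0$. The oracle may return $W^*=-1$ there, giving $D_\mu=-U^2\le0$. All iterates then equal $0$. The proximal point of $0$ is $1$, so $|\nabla\Phi(\theta_{t^*})|=1$ for every $T$, and the bound fails for large $T$.

\textit{The channel must be controlled outside $\Theta$:} Let $\Theta=[0,1]$, $\mathcal{W}=\{1\}$ and $\mu=1$. Given $T$, let $\eta$ be the step size of Theorem~\ref{thm:main}, and consider the $C^2$ channel
\[
H(\theta)=\theta-\kappa\max\{\theta-2,0\}^3,\qquad\kappa=6+6/\eta.
\]
Its constants on $\Theta$ do not depend on $\kappa$, and $\Phi$ is the same as in the previous example. If $\theta\in\Theta$ and $|U|\ge3$, then $(\theta+|U|-2)^3\ge|U|/3$, so
\[
D_\mu=U^2-\frac{\kappa}{2}|U|(\theta+|U|-2)^3\le-\frac{U^2}{\eta}.
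\]
Such a probe sends the next iterate to $0$. Hence $\E\{|\nabla\Phi(\theta_{t^*})|^2\}\ge\mathbb{P}(|U|\ge3)$, and the bound again fails for large $T$.

\textit{Order $S$ iterations are needed:} Let $\Theta$ be the unit ball of $\R^S$, let $\mathcal{W}=\{1\}$, and let $H(\bt)=\langle\be,\bt\rangle$ for a unit vector $\be$. Assumption~\ref{ass} holds with constants independent of $S$. For $\bt\in\Theta$, the proximal point $\hat\bt=\proj(\bt+\be)$ is $\bt+\be$ multiplied by a factor of at least $1/2$. Therefore
\[
\|\nabla\Phi(\bt)\|\ge\langle\be,\hat\bt-\bt\rangle\ge\tfrac12\big(1-\langle\be,\bt\rangle\big).
\]
By induction, $\bt_t$ lies in the span of $\bU_0,\dots,\bU_{t-1}$. Let $\bm{P}_t$ be the orthogonal projection onto this span. Then $\langle\be,\bt_t\rangle\le\|\bm{P}_t\be\|$, and rotation invariance gives $\E\{\|\bm{P}_t\be\|^2\}\le t/S$. Consequently,
\[
\E\{\|\nabla\Phi(\bt_{t^*})\|\}\ge\tfrac12\big(1-\sqrt{T/S}\big).
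\]
Accuracy $\epsilon=1/4$ thus requires $T\ge S/4$, for any $\mu$ and any step sizes.

\section{Conclusions}

We derived the convergence theorem for ZoSGA from a comparison of chords, a Gaussian integration by parts and the expansion of a square. The only derivatives taken in the two lemmas are those of the channel and of the utility at a frozen precoder, so no differentiability theory for optimal values is required. The argument also shows where the boundary of the feasible set and the channel outside it matter, and examples confirm that neither can be ignored.

\section*{Appendices}

\subsection*{A. Gradient of the Moreau Envelope}

On $\Theta$, the functions $v(\cdot,\omega)$ are continuous and uniformly bounded, so $f$ is continuous. Averaging \textbf{(A4)} shows that $f$ is $\rho$-weakly concave. The objective in \eqref{eq:env} is thus continuous and strictly convex on a compact convex set, and has a unique minimizer $\hat\bx$. If $\bx_k\to\bx$, every limit point of $\hat\bx_k$ is a minimizer for $\bx$. Hence $\bx\mapsto\hat\bx$ is continuous. Using $\hat\bx$ as a competitor at $\by$, and $\hat\by$ as a competitor at $\bx$, gives
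\begin{align*}
\Phi(\by)-\Phi(\bx)&\le\bar\rho\langle\bx-\hat\bx,\by-\bx\rangle+\tfrac{\bar\rho}{2}\|\by-\bx\|^2,\\
\Phi(\by)-\Phi(\bx)&\ge\bar\rho\langle\by-\hat\by,\by-\bx\rangle-\tfrac{\bar\rho}{2}\|\by-\bx\|^2.
\end{align*}
Letting $\by\to\bx$ proves \eqref{eq:grad}.

\subsection*{B. A Second Moment Linear in the Dimension}

Bounds of this order are known for symmetric two-point estimators \cite{Shamir}, and Poincar\'e inequalities are used for this purpose in \cite{ACPT}. We need the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}: for continuously differentiable $h\colon\R^S\to\R$ and standard normal $\bU$,
\[
\operatorname{Var}\{h(\bU)\}\le\E\{\|\nabla h(\bU)\|^2\}.
\]
Fix $\omega$ and put $\ell=2B_FL_{H,0}$. The function $a$ in \eqref{eq:D} is odd and $\ell$-Lipschitz, so $\E\{a(\bU)^2\}\le\ell^2$. Integration by parts in each coordinate, followed by the Cauchy--Schwarz inequality, yields
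\begin{align*}
\E\{\|\bD_\mu\|^2\}&=S\,\E\{a(\bU)^2\}+2\E\{a(\bU)\langle\nabla a(\bU),\bU\rangle\}\\
&\le\ell^2\big(S+2\sqrt{S}\big).
\end{align*}
The proof of Theorem~\ref{thm:main} uses $C_2$ only through $\E\{\|\bD_\mu\|^2\}\le2C_2$. The theorem therefore also holds with $C_2=2B_F^2L_{H,0}^2(S+2\sqrt{S})$.

\end{document}
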